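# Moving assembly line material placement with short walks at a fixed walking speed: quasi-polynomial and ETH-tight for one model, NP-hard for two

Claude

*Autonomous unpublished manuscript*

**Abstract**
At a moving assembly line, the order of the material boxes determines how far a worker walks. Finding the best order is known to be strongly NP-hard. However, the model admits walks of exponential length, which no station can accommodate. We ask how hard the problem is when walks are short. Throughout, box widths are integers and the walking time slopes $0<a<1$ and $b>0$ are fixed. For one product model, we compute an optimal placement in time $(D+2)^{O(\log(D+2))}$ times a polynomial, where $D$ is the minimum walking time. Under the Exponential Time Hypothesis (ETH), this is tight. For $n$ boxes of total width at most $2n$ and a worker who is $v\ge2$ times as fast as the conveyor, deciding whether the work can end within the placement area has complexity $n^{\Theta(v\log n)}$. Hence, under ETH, this question is neither polynomially solvable nor NP-hard. For two product models, short walks do not help. The problem is NP-hard in the ordinary sense even with unit widths, equal production rates, and optimal placements in which each job starts less than one box width away from its box.

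**Keywords** Scheduling · Moving assembly line · Material placement · Quasi-polynomial time · Exponential Time Hypothesis

## 1 Introduction

A worker at a moving assembly line repeatedly leaves the workpiece to collect parts from boxes along the line. Because the workpiece keeps moving, the length of each walk depends on when it begins. Klampfl et al. (2006) take this effect into account when arranging the boxes. Sedding (2020a) describes the walking time by a V-shaped function of time and studies box placement for one product model. Sedding (2024) extends this to a mix of $m$ product models, which gives problem $\mathscr Pm$.

The problem is strongly NP-hard for $m=1$ (Sedding, 2020a) and for each $m\ge2$ (Sedding, 2024), and it is solved exactly by mixed-integer programming or branch and bound. This seems to settle its complexity. Yet the model contains many instances that could never be operated. A delay can grow by a constant factor with every job (Sedding, 2020b; 2024, Sect. 2.4), so walks may become exponentially long even if all data are small. The reduction for $m\ge2$ avoids paying for its walks by giving one model a production rate of zero.

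A planner only accepts placements that keep the worker in or near the station. This suggests a question that, to our knowledge, has not been asked: *how hard is box placement when the walks are short?* We answer it for fixed slopes $0<a<1$ and $b>0$, that is, for a fixed walking speed.

- For one model, we show that if no job starts farther than $R$ from its box, then only $O(\log R)$ walks cross any point of the line (Sect. 2).
- Our main technical result is that, under ETH, one model requires time $n^{\Omega(\log n)}$. This holds even for distinguishing a makespan of at most $2n$ from one above $2^{n^{1-\varepsilon}}$ (Sect. 3).
- For two models with equal rates and unit widths, the problem is NP-hard in the ordinary sense even if every optimal placement has $R<1$ (Sect. 4).
- For one model, a dynamic program finds a placement that is at least as good as all placements with distances at most $R$. It takes time $R^{O(\log R)}$ times a polynomial. For the slopes that arise from the walking strategies in Sedding (2024), the exponents of the upper and lower bounds agree up to an absolute constant factor, including their dependence on the walking speed (Sect. 5).

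Natural problems with matching quasi-polynomial bounds are rare. The closest analogue we know is independent set in noisy uniform disk graphs of the hyperbolic plane (Kisfaludi-Bak, 2020), where exponential growth also produces logarithmic separators. Our lower bound uses Grid Tiling (Marx, 2007) and the nested dissection order (George, 1973). Like the usual reductions from 3-Partition, including the one in Sedding (2024), it encodes constraints by gaps that must be filled. Our algorithm is in the spirit of dynamic programs for permutations with bounded displacement (Balas, 1999), whose running time is exponential in the displacement.

## 2 Modeling

We recall the model of Sedding (2024) and then derive the structural property behind both single-model bounds.

### 2.1 Box placement and walking time

**Definition 1** An instance of $\mathscr Pm$ consists of

- product models $i=1,\dots,m$ with rational production rates $r_i\ge0$ that sum to one,
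- for each model $i$, a fixed sequence of jobs $(i,1),\dots,(i,n_i)$, with $n$ jobs in total,
- for each job, a rational assembly time $\ell_{i,j}\ge0$ and a box of positive integer width $w_{i,j}$,
- a rational start $V$ of the placement area, which ends at $W=V+\sum w_{i,j}$.

A *placement* assigns positions $\pi_{i,j}$ such that the intervals $[\pi_{i,j},\pi_{i,j}+w_{i,j})$ partition $[V,W)$. Thus, the positions are distinct elements of $V+\mathbb Z$. We identify a placed box with its interval.

A job with assembly time $\ell$ and box position $\pi$ that starts at time $t$ completes at

$$C(t)=t+\ell+\max\{a(\pi-t),\ b(t-\pi)\}.$$

The last term is its *walking time*. We treat the slopes as fixed rationals with $0<a<1$ and $b>0$, and write

$$\gamma=\min\{a,b\},\qquad q=\min\{1+b,\ 1/(1-a)\}>1 .$$

The definition of $C$ gives the following.

***Property 1***

- (a) If $t\le t'$, then $(1-a)(t'-t)\le C(t')-C(t)\le(1+b)(t'-t)$.
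- (b) The walking time is at least $\gamma|t-\pi|$.
- (c) If $t\le\pi$, then $C(t)\le\pi+\ell$.

***Remark 1*** Let the worker be $v>1$ times as fast as the conveyor. The walking strategies in Sedding (2024) give either $a=2/(v+1)$, $b=2/(v-1)$, or $a=(2v+1)/(v+1)^2$, $b=(2v+1)/v^2$. In both cases $(1-a)(1+b)=1$. Hence $q=1+b$, and $\ln q=\Theta(1/v)$ for $v\ge2$.

### 2.2 Optimization problem

In each model, the first job starts at time $0$, and every further job starts when its predecessor completes. Let $t_{i,j}$ denote the start time of job $(i,j)$.

**Definition 2** (Problem $\mathscr Pm$) Find a placement that minimizes $\phi=\sum_i r_iC_i^{\max}$, where $C_i^{\max}$ is the last completion time in model $i$. The minimum is denoted by $\phi^*$.

**Definition 3** The *reach* of a placement is $\max_{i,j}|t_{i,j}-\pi_{i,j}|$.

For $m=1$, we omit the model index. The total walking time is then $\phi-\sum_j\ell_j$. By Property 1(b), the reach is at most the total walking time divided by $\gamma$.

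### 2.3 Crossing jobs

Let $m=1$. For a placement and a real number $x$, the late and the early jobs that *cross* $x$ are

$$L(x)=\{j:\pi_j\le x\le t_j\},\qquad E(x)=\{j:t_j\le x\le\pi_j\}.$$

The exponential growth of delays limits their number.

**Lemma 1** *If a placement for $\mathscr P1$ has reach at most $R$, where $R\ge1$, then for every $x$,*

$$|L(x)|,\ |E(x)|\ \le\ \kappa(R):=3+\lfloor\log_q(R/\gamma)\rfloor .$$

***Proof*** Let $j_1<\dots<j_k$ be the jobs in one of the two sets, and assume $k\ge3$. Put $d_i=|t_{j_i}-x|\le R$. Among any two of these jobs, one has its box position at distance at least $1$ from $x$.

For $L(x)$, the walk of job $j_i$ gives

$$d_{i+1}\ge(1+b)d_i+b(x-\pi_{j_i}).$$

Considering $j_1$ and $j_2$ yields $d_3\ge b$. Hence $R\ge d_k\ge b(1+b)^{k-3}$.

For $E(x)$, we have

$$0\le d_{i+1}\le(1-a)d_i-a(\pi_{j_i}-x).$$

Considering $j_{k-2}$ and $j_{k-1}$ yields $d_{k-2}\ge a$. Hence $R\ge d_1\ge a(1-a)^{-(k-3)}$.

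In both cases, $R\ge\gamma q^{k-3}$. □

## 3 Computational complexity for one product model

ETH states that, for some constant $c>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{cN})$. It implies that there is a $\delta_0>0$ such that 3-Coloring on $N$ vertices cannot be solved in time $O(2^{\delta_0N})$ (Impagliazzo et al., 2001). We reduce from 3-Coloring by way of Grid Tiling.

### 3.1 Grid Tiling

Consider a $k\times k$ grid of cells. A *link* is an ordered pair $e=(u,u')$ of adjacent cells, so each adjacency gives two links. For a pair of numbers $s$, let $c_e(s)$ be its first entry if the cells of $e$ lie in the same row, and its second entry otherwise.

**Definition 4** (Grid Tiling) Each cell $u$ has a nonempty set $S_u\subseteq\{0,\dots,Q-1\}^2$. A *tiling* selects one $s_u\in S_u$ per cell such that $c_e(s_u)=c_e(s_{u'})$ for every link $e=(u,u')$. The question is whether a tiling exists.

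We assume that $k\ge3$ and that $k+1$ is a power of two. The links are identified with the numbers $1,\dots,H$ in any order, where $H\le4k^2$.

The cells are numbered $1,\dots,k^2$ by nested dissection. The middle row and middle column of a square of side $2^p-1$ form its *cross*. Removing the cross leaves four squares of side $2^{p-1}-1$. We first number these four squares recursively, one after another, and then the cross. Each cell $u$ belongs to the cross of exactly one square. Let $o(u)$ be the smallest number in that square.

***Property 2*** If a cell $u'<u$ is adjacent to $u$, then $u'\ge o(u)$.

***Proof*** A neighbor of $u$ outside the square of $u$ belongs to the cross of an enclosing square. Its number is therefore larger than $u$. □

### 3.2 Instance construction

The idea is as follows. The time during which the worker performs a long job corresponds to a section of the line side, and this section must be filled with boxes. By Lemma 1, it cannot be filled with many narrow ones. Some long jobs, called holes, therefore need wide boxes from distant groups of jobs, called bundles. A bundle that gives away a box has a long walk, and the time of this walk must in turn be filled by a very wide box, called a plug. There are only $k^2$ plugs, so their positions select $k^2$ bundles.

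Let $K\ge1$ be an integer, chosen in Sect. 3.5, and put $U=2K+3$. The job sequence consists of *runs* and *sites*. A run is a sequence of jobs with $\ell_j=w_j=1$. There are three kinds of sites.

*Bundles* For each cell $u$ and each $s\in S_u$, there is a bundle of at most ten jobs with assembly time zero. For each link $e$ that contains $u$, it has a *token*, whose width is

$$\begin{aligned}&U\,\big(2Q(H+e)+c_e(s)\big)&&\text{if $u$ is the first cell of $e$,}\\&U\,\big(2Q(H+e)-c_e(s)\big)&&\text{if $u$ is the second cell of $e$.}\end{aligned}$$

Let $Y$ be $U$ plus the total width of the tokens of all bundles. The bundle also has two *tags*, of widths $(k^2+1+u)Y$ and $(k^2+1-u)Y$.

*Holes* A hole is a single job of width $1$. We call its assembly time its *length*. Each link $e$ has a *link hole* of length $4UQ(H+e)$. Each cell $u$ has two *tag holes*, of lengths $(k^2+1+u)Y$ and $(k^2+1-u)Y$.

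*Depots* Each cell has a depot, which consists of a *pad* followed by a *plug*. Both jobs have assembly time zero. Their widths are set below.

For $u=1,\dots,k^2$, in this order, the job sequence has a block that consists of

1. the two tag holes of $u$ and the holes of all links whose smaller cell is $u$,
2. a *long run* of $G$ jobs,
3. the depot of $u$, followed by the bundles of $u$,
4. another long run of $G$ jobs.

In addition, every site is directly followed by a *short run* of $U$ jobs.

Let $d$ be the total width of all bundles and short runs. Each pad has width $\lceil d/(1-a)\rceil$. Let $M$ be the total width of all bundles and pads, and set

$$G=2K+\lceil(U+M)/\gamma\rceil. \tag{1}$$

Let $B$ be the total width of all boxes in the blocks except the plugs. The plug of cell $u$ has width $P_u$, defined recursively by

$$A_u=B+\sum_{o(u)\le u'<u}P_{u'},\qquad P_u=\big\lceil\big((1+b)^{10}-1\big)A_u\big\rceil. \tag{2}$$

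Finally, we append a run of $W_0=B+\sum_uP_u$ jobs and set $V=0$. Then $n\le W=2W_0\le2n$. All assembly times are integers. They are at most $W$, since no hole is longer than the widest tag.

**Lemma 2** *We have $W\le c_{a,b}\,K\,(kQ)^{c_0}(1+b)^{44k}$, where $c_0$ is an absolute constant and $c_{a,b}$ depends only on the slopes.*

***Proof*** Each of $Y,d,M,G,B$ is at most $K$ times a polynomial in $kQ$. The slopes affect only the coefficients of this polynomial.

It remains to bound the plugs. Since $bA_u\ge\gamma G\ge1$, we obtain from (2)

$$A_u+P_u\le(1+b)^{10}A_u+1\le(1+b)^{11}A_u .$$

Let $X_p$ be $B$ plus the largest total plug width of a square of side $2^p-1$, with $X_0=B$. The first cell $u$ in the cross of such a square has $A_u\le4X_{p-1}$. Within the cross, $A_{u+1}=A_u+P_u$. As the cross has $2^{p+1}-3$ cells,

$$X_p\le4X_{p-1}(1+b)^{11(2^{p+1}-3)} .$$

The numbers $2^{p+1}-3$ for $p=1,\dots,\log_2(k+1)$ sum to at most $4k$. Hence $W_0\le(k+1)^2(1+b)^{44k}B$. □

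### 3.3 From a tiling to a placement

**Lemma 3** *If a tiling exists, then $\phi^*\le W$.*

***Proof*** Call the bundles of the tiling *selected*. We give each run and each site a *stretch* of the line side, and arrange the stretches in the order of the job sequence.

- The stretch of a run or of an unselected bundle holds its own boxes in job order.
- The stretch of a depot holds its pad.
- The stretch of the selected bundle of $u$ holds the plug of $u$.
- The stretch of a tag hole holds its own box, followed by the selected tag whose width equals the hole's length.
- The stretch of a link hole holds its own box, followed by the two selected tokens of this link. By the tiling condition, their widths sum to the hole's length.

Every box is placed exactly once. We claim that a run or site that starts no later than the left end $z$ of its stretch completes no later than the right end. The lemma then follows by induction along the job sequence. By Property 1(a), it suffices to consider a start exactly at $z$.

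For runs, unselected bundles and holes, the claim follows from Property 1(c).

In a depot, the pad job completes at $z$. Let $w$ be the pad's width. Only bundles and short runs lie between the pad and the plug, so the plug is ahead by at most $w+d$. Its walking time is at most $a(w+d)\le aw+(1-a)w=w$, as required.

Consider the selected bundle of $u$. By Property 2, its boxes lie to the left of $z$, in the blocks $o(u),\dots,u$. The only plugs between these boxes and $z$ belong to the cells $o(u),\dots,u-1$. Thus, all its positions are in $[z_0,z)$ with $z_0=z-A_u$. For $t\ge z$, each of its jobs therefore satisfies $C(t)-z_0\le(1+b)(t-z_0)$. The bundle has at most ten jobs, so it completes by

$$z_0+(1+b)^{10}A_u\le z+P_u .\qquad\square$$

### 3.4 From a placement to a tiling

In this subsection, we fix an arbitrary placement that satisfies

$$|L(x)|\le K\quad\text{and}\quad|E(x)|\le K\qquad\text{for all }x. \tag{3}$$

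The *period* of a run or site is the closed interval from its first start time to its last completion time. A box *serves* a site if it intersects the site's period. Tokens, tags, pads and plugs are called *main* boxes. All other boxes have width $1$.

**Lemma 4** *Under (3), the following statements hold.*

- *(a) No box serves two sites.*
- *(b) The period of a site is shorter than $U$ plus the total width of the main boxes that serve it.*
- *(c) If a main box serves a hole, then the site that contains the job of this box is served by a plug.*

***Proof*** Consider a run with period $[x,y]$. A job of this run with $\pi_j\le x$ belongs to $L(x)$, and one with $\pi_j\ge y$ belongs to $E(y)$. So all but at most $2K$ boxes of the run have their position in the open interval $(x,y)$. We call them *inner* boxes. Every run has an inner box, because it has more than $2K$ jobs.

(a) Any two sites are separated by a run, say with period $[x,y]$. A box that serves both sites contains $[x,y]$. It would overlap an inner box of the run.

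(b) Let $[x,y]$ be the site's period. The subsequent run has an inner box, so $0\le x\le y<W$. Hence the boxes that serve the site cover $[x,y]$.

We count those of them that are not main boxes. At most one belongs to a job of the site itself, and at most one has a position below $x$. Each remaining one has its position in $[x,y]$. Its job is in $E(x)$ if it precedes the site, and in $L(y)$ if it follows the site. So these boxes have total width at most $2K+2<U$.

(c) Let $j$ be the job of the main box. A long run, say with period $[x,y]$, separates $j$ from the hole in the job sequence.

If the hole comes first, then $\pi_j\le x$ and $t_j\ge y\ge x+G$. If $j$ comes first, then $t_j\le x$, and box $j$ contains a point that is at least $y$. In that case all inner boxes of the run lie to the left of box $j$, which gives $\pi_j\ge x+G-2K$.

In both cases, (1) shows that the walking time of $j$ is at least $\gamma(G-2K)\ge U+M$. By (b), the main boxes that serve the site of $j$ have total width above $M$. So one of them is a plug. □

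**Lemma 5** *If a placement satisfies (3), then a tiling exists.*

***Proof*** We proceed in three steps.

*The plugs select $k^2$ bundles.* Let $\mathcal X$ be the set of tags, pads and plugs that serve a hole. A tag hole has length at least $Y$. By Lemma 4(b) and the definition of $Y$, it is served by a member of $\mathcal X$. Lemma 4(a) then gives $|\mathcal X|\ge2k^2$.

We charge every member of $\mathcal X$ to one plug. A plug is charged to itself. A tag or pad is charged to a plug that serves the site containing its job; such a plug exists by Lemma 4(c). Each plug serves at most one site. It is charged at most once if this site is a hole or a depot, and at most twice if it is a bundle.

There are $k^2$ plugs. So $|\mathcal X|=2k^2$, and each plug is charged by the two tags of a bundle that it serves. These $k^2$ bundles are distinct, and we call them *selected*. The set $\mathcal X$ consists of their tags. Each tag hole is served by exactly one member of $\mathcal X$, and no link hole is served by any.

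In particular, the only main boxes that serve holes are tags and tokens. Their widths and all hole lengths are multiples of $U$. Lemma 4(b) therefore gives, for every hole,

$$\text{length of the hole}\ \le\ \text{total width of the main boxes that serve it}. \tag{4}$$

*Each cell has exactly one selected bundle.* Tag widths and tag hole lengths are multiples of $Y$, while all tokens together are narrower than $Y$. By (4), the tag that serves a tag hole is at least as wide as this hole is long. The selected tags have total width $2k^2(k^2+1)Y$, which equals the total length of the tag holes. Hence equality holds for each tag hole.

A tag of width $(k^2+1+u)Y$ belongs to a bundle of cell $u$. So every cell $u$ has a selected bundle, and by counting it has exactly one. Let $s_u\in S_u$ be the corresponding pair.

*The selected pairs form a tiling.* Plugs serve only selected bundles. By Lemma 4(c), a token that serves a hole thus belongs to a selected bundle. There are $2H$ such tokens, two for each link. Each is narrower than $U(4QH+Q)$, which is less than the length of any link hole. By (4) and Lemma 4(a), each link hole is served by exactly two tokens.

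We show for $e=H,\dots,1$ that the hole of link $e$ is served by the two selected tokens of $e$. By induction, the tokens of larger links serve their own holes. So both tokens at hole $e$ belong to links numbered at most $e$. If one of them belonged to a smaller link, their total width would be at most

$$U\big(4Q(H+e)-2Q+2(Q-1)\big)<4UQ(H+e),$$

which contradicts (4).

For $e=(u,u')$, inequality (4) now reads $c_e(s_u)\ge c_e(s_{u'})$. The reverse link gives the opposite inequality. □

### 3.5 Lower bound on the running time

**Theorem 1** *Assume ETH. For every $0<\varepsilon<1$, there is a $\delta>0$ such that the following holds for all fixed slopes $0<a<1$, $b>0$. No algorithm with running time $O(n^{\delta\log_{1+b}n})$ distinguishes $\mathscr P1$ instances with $\phi^*\le W$ from those with $\phi^*>2^{n^{1-\varepsilon}}$, for large $n$. This holds even if $V=0$, $W\le2n$, and all assembly times are integers of at most $W$.*

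***Proof*** Take a graph with $N$ vertices, where $N$ is sufficiently large in terms of $a$, $b$ and $\varepsilon$. Put $\eta=\log_2(1+b)$ and $\nu=\sqrt{\eta N}$. Let $k$ be the smallest number of the form $2^p-1$ with $k\ge\sqrt{N/\eta}$. Then $k\le3\sqrt{N/\eta}$, and so $(1+b)^k\le2^{3\nu}$.

We first apply a standard encoding. Split the vertices into $k$ groups of size at most $\lceil N/k\rceil\le\nu+1$. Identify the 3-colorings of each group with numbers below $Q=3^{\lceil N/k\rceil}$. The cell in row $i$ and column $i'$ receives one pair for each proper 3-coloring of the subgraph induced by groups $i$ and $i'$, namely its restrictions to group $i$ and to group $i'$. If some cell receives no pair, the graph is not 3-colorable and we stop.

A tiling fixes one coloring per row and one per column. The diagonal cells force row $i$ and column $i$ to agree. Hence a tiling exists if and only if the graph is 3-colorable.

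By Lemma 2, there is an absolute constant $c\ge1$ such that the instance of Sect. 3.2 has $n\le W\le K2^{c\nu}$ for every $K$. Choose an integer $K$ between $2^{c\nu/\varepsilon}$ and twice this value. Then

$$K\le n\le K^{1+\varepsilon},\qquad\log_2n\le3c\nu/\varepsilon .$$

If the graph is 3-colorable, then $\phi^*\le W$ by Lemma 3.

Conversely, suppose that a placement has $\phi\le2^{n^{1-\varepsilon}}$. Its reach is at most $R=2^{n^{1-\varepsilon}}/\gamma$. Since $n^{1-\varepsilon}\le K^{1-\varepsilon^2}$, we have for large $N$

$$\kappa(R)\le3+K^{1-\varepsilon^2}\log_q2+2\log_q(1/\gamma)\le K .$$

Thus (3) holds by Lemma 1, and the graph is 3-colorable by Lemma 5.

The instance is constructed in time $2^{O(\sqrt N)}$. Moreover,

$$n^{\delta\log_{1+b}n}=2^{\delta(\log_2n)^2/\eta}\le2^{9c^2\delta N/\varepsilon^2}.$$

For $\delta=\delta_0\varepsilon^2/(10c^2)$, an algorithm as in the statement would solve 3-Coloring in time $O(2^{\delta_0N})$, contradicting ETH. □

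## 4 Computational complexity for two product models

The reduction above, like the one in Sedding (2024), relies on boxes of different widths that are moved over long distances. With two models, neither is necessary. We reduce from the following NP-complete problem (Garey and Johnson, 1979).

**Definition 5** (Partition) Given positive integers $x_1,\dots,x_z$ in binary, decide whether signs can be chosen such that $\sum_h\pm x_h=0$.

**Theorem 2** *For all fixed slopes $0<a<1$, $b>0$, problem $\mathscr P2$ is NP-hard in the ordinary sense. This holds even if $r_1=r_2=1/2$, all widths are $1$, and every optimal placement has reach less than $1$.*

***Proof*** Write $\lambda=1+b$, $\rho=1-a$, $\theta=a/(a+b)$ and $\omega=b\theta=a(1-\theta)$. A job that starts at $p+\theta$ has the same walking time $\omega$ for the positions $p$ and $p+1$.

*Construction.* Each model has $2z+1$ jobs of unit width, and $V=-\theta$. In this proof, we add $\theta$ to all times and positions. Then the available positions are $0,\dots,4z+1$, and both models start at time $\theta$.

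For $i\in\{1,2\}$, define the reference times

$$\tau_{i,j}=2j-2+\theta\quad(j\le2z),\qquad\tau_{i,2z+1}=\tau_{i,2z+2}=4z+i-1 .$$

The assembly times are $\ell_{i,2z+1}=0$ and $\ell_{i,j}=\tau_{i,j+1}-\tau_{i,j}-\omega+\alpha_j$ for $j\le2z$, with the perturbations

$$\begin{aligned}\alpha_{2h-1}&=\zeta\,x_h(\lambda\rho)^{h-z}&&(h=1,\dots,z),\\ \alpha_{2h}&=\zeta\,(\lambda\rho)^{h-z}&&(h=1,\dots,z-1),\\ \alpha_{2z}&=-\zeta\Big(z-1+\tfrac{\lambda+\rho}{2}\sum_hx_h\Big).\end{aligned}$$

The rational $\zeta>0$ is chosen such that

$$\xi:=\lambda^{2z}\sum_j|\alpha_j|=\tfrac15\min\{\theta,\ 1-\theta,\ \gamma\rho^{2z}\}.$$

All numbers have polynomial encoding length. For $j\le2z$, we have $\ell_{i,j}\ge2-\theta-\omega-\xi>0$.

Let $d_{i,j}=t_{i,j}-\tau_{i,j}$, where $t_{i,2z+2}$ denotes the last completion time of model $i$. Note that $d_{i,1}=0$. Up to an additive constant, the objective is

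$$\psi=\tfrac12(d_{1,2z+2}+d_{2,2z+2}).$$

*Optimal placements are regular.* A job $(i,j)$ with $j\le2z$ is *regular* if its position is $2j-2$ or $2j-1$. Job $(i,2z+1)$ is regular if its position is $4z+i-1$. A placement is regular if all its jobs are.

Suppose first that all $\alpha_j$ are replaced by zero. A job started at $\tau_{i,j}$ then completes at $\tau_{i,j+1}$ if it is regular, and at least $\gamma$ later otherwise. In a regular placement, all $d_{i,j}$ vanish. In any other placement, Property 1(a) shows that all $d_{i,j}$ are nonnegative and that $\psi\ge\gamma\rho^{2z}/2>2\xi$.

By Property 1(a) again, restoring the perturbations changes every $d_{i,j}$ by at most $\xi$. So regular placements have $\psi\le\xi$, and all others have $\psi>\xi$. Hence every optimal placement is regular.

In a regular placement, $|d_{i,j}|\le\xi<\min\{\theta,1-\theta\}$. Each job with $j\le2z$ thus starts strictly between its two regular positions, and the reach is less than $1$.

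*The value of a regular placement.* For $j\le2z$, let $s_{i,j}=\lambda$ if job $(i,j)$ has position $2j-2$, and $s_{i,j}=\rho$ otherwise. Then $\{s_{1,j},s_{2,j}\}=\{\lambda,\rho\}$ and $d_{i,j+1}=s_{i,j}d_{i,j}+\alpha_j$. Therefore,

$$y_i:=d_{i,2z+1}=\sum_{j=1}^{2z}\alpha_j\mu_{i,j},\qquad\text{where }\ \mu_{i,j}=\prod_{h=j+1}^{2z}s_{i,h}.$$

Here $\mu_{i,2z}=1$. For $j<2z$, we have $\alpha_j>0$ and

$$\mu_{1,j}+\mu_{2,j}=\lambda^f\rho^g+\lambda^g\rho^f,$$

where $f$ and $g$ count the factors $\lambda$ and $\rho$ in $\mu_{1,j}$. For fixed $f+g$, this sum strictly increases with $|f-g|$. All these sums are minimal simultaneously if and only if $s_{1,2h-1}\ne s_{1,2h}$ for $h=2,\dots,z$. We call such a placement *balanced*.

In a balanced placement, $\mu_{i,2h}=(\lambda\rho)^{z-h}$ and $\mu_{i,2h-1}=s_{i,2h}(\lambda\rho)^{z-h}$. Substituting gives

$$y_1=-y_2=\zeta\sum_hx_h\Big(s_{1,2h}-\frac{\lambda+\rho}2\Big)=\zeta\,\frac{a+b}2\sum_h\pm x_h ,$$

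and every choice of signs occurs. Consequently, every regular placement has $y_1+y_2\ge0$, with equality exactly if it is balanced.

The last job gives $d_{i,2z+2}=\max\{\lambda y_i,\rho y_i\}$. Hence

$$2\psi=\frac{\lambda+\rho}2\,(y_1+y_2)+\frac{a+b}2\,\big(|y_1|+|y_2|\big).$$

Thus $\psi\le0$ holds exactly for balanced placements with $y_1=y_2=0$. Such a placement exists if and only if the Partition instance has a solution. □

## 5 Dynamic programming for one product model

We return to $m=1$ and match the bound of Theorem 1. A partial placement is hard to evaluate, because a job whose box is not yet placed affects all later start times. We therefore advance along the line side and the job sequence together, and guess a position whenever a job is reached before its box. By Lemma 1, few positions need to be remembered at any moment.

### 5.1 States and steps

A *state* $(j,Z)$ records that jobs $1,\dots,j$ have been executed. The set $Z$ consists of pairs $(h,p)$ of a job and a position $p\in V+\mathbb Z$, with at most one pair per job.

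- If $h>j$, then box $h$ has been placed at $p$, and its job is still to be executed.
- If $h\le j$, then job $h$ has been executed with position $p$, and its box is still to be placed.

The *placed* boxes are thus those of the jobs $h\le j$ that do not occur in $Z$ and of the jobs $h>j$ that do. Let $F$ be $V$ plus their total width. There are two kinds of steps.

*Execute job $j+1$* (if $j<n$). If $Z$ contains a pair $(j+1,p)$, remove it. Otherwise, choose $p\in V+\mathbb Z$ and insert $(j+1,p)$. Replace the current time $t$ by the completion time of this job for start time $t$ and position $p$, and increase $j$.

*Place an unplaced box $h$ at $F$.* If $h>j$, insert $(h,F)$. If $h\le j$, the step is allowed only if $(h,F)\in Z$, and this pair is removed. The current time does not change.

An execution step leaves the set of placed boxes unchanged, and a placement step adds one box to it. So the steps form an acyclic graph on the states.

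***Property 3*** Every path from $(0,\emptyset)$ to $(n,\emptyset)$ defines a placement. If the path begins with time $0$, it ends with the makespan of this placement.

***Proof*** Every job is executed once, in the prescribed order. Every box is placed once, directly after the boxes placed before it. For each job, the earlier of its two steps inserts its pair and the later one removes it. So both steps use the same position. □

### 5.2 Admissible states

**Definition 6** Let $R\ge2$ be an integer. A state $(j,Z)$ is *admissible* if

1. $|Z|\le2\kappa(R)$,
2. any two positions in $Z$ differ by at most $2R$,
3. each $(h,p)\in Z$ satisfies $|h-j|\le3R+1$ and $\big|p-\sum_{i<h}\ell_i\big|\le(1+b)nR$.

**Lemma 6** *Every placement of reach at most $R$ is defined by a path of admissible states.*

***Proof*** Give the execution of job $h$ the coordinate $t_h$, and the placement of its box the coordinate $\pi_h$. Perform the $2n$ steps in nondecreasing order of coordinates, breaking ties between executions by job order. This path defines the placement.

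Consider the state $(j,Z)$ after a step with coordinate $x$. All performed steps have coordinates of at most $x$, and all remaining steps have coordinates of at least $x$. A job $h$ in $Z$ therefore belongs to $L(x)$ if $h>j$, and to $E(x)$ if $h\le j$. Lemma 1 gives condition 1. Moreover, both $t_h$ and $\pi_h$ are within $R$ of $x$, which gives condition 2.

If $h>j$, then jobs $j+1,\dots,h$ start in $[x,x+R]$. Their distinct positions lie in $[x-R,x+2R]$, so there are at most $3R+1$ of them. If $h\le j$, the same argument applies to jobs $h,\dots,j$, which start in $[x-R,x]$.

Finally, each walking time is at most $(1+b)R$. Hence $0\le t_h-\sum_{i<h}\ell_i\le(n-1)(1+b)R$. Together with $|\pi_h-t_h|\le R$, this completes condition 3. □

### 5.3 Running time

Below, $\mathrm{poly}$ denotes a polynomial in the binary input length. The $O(1)$ terms in the exponents may depend on the slopes.

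**Theorem 3** *Fix the slopes. Given a $\mathscr P1$ instance and an integer $R\ge2$, there is an algorithm with running time*

$$R^{\,4\log_qR+O(1)}\cdot\mathrm{poly}$$

*that either returns a placement at least as good as every placement of reach at most $R$, or correctly reports that no placement has reach at most $R$.*

***Proof*** Process the admissible states in topological order. For each state, store the smallest time with which it is reached from $(0,\emptyset)$ through admissible states, and a predecessor. Every step applies an increasing function to the time, so keeping only the smallest time is correct. By Property 3 and Lemma 6, the path stored for $(n,\emptyset)$ yields a placement as required. If this state is not reached, no placement has reach at most $R$.

We count the admissible states. There are $n+1$ values of $j$. If $Z$ is nonempty, condition 3 leaves $O(nR^2)$ choices for a first pair. Given this pair, each further pair has at most $(6R+3)(4R+1)\le45R^2$ choices, or it is absent. Since $\kappa(R)=\log_qR+O(1)$, the number of states is at most

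$$O(n^2R^2)\cdot(46R^2)^{2\kappa(R)}=n^2R^{\,4\log_qR+O(1)}.$$

Each state has $O(nR)$ admissible successors. Each stored time results from at most $n$ affine operations, so its encoding length is polynomial in the input length and $\log R$. □

The returned placement may itself have a reach above $R$. For exact optimization, no bound needs to be known in advance.

**Corollary 1** *For fixed slopes, $\mathscr P1$ is solved exactly in time $(D+2)^{4\log_q(D+2)+O(1)}\cdot\mathrm{poly}$, where $D=\phi^*-\sum_j\ell_j$ is the minimum walking time.*

***Proof*** Apply Theorem 3 for $R=2,4,8,\dots$ until it returns a placement with walking time at most $\gamma R$. At that point $D\le\gamma R$, so every optimal placement has reach at most $R$. The returned placement is therefore optimal. The procedure stops at the latest at the first $R\ge D/\gamma$, which is at most $2(D+2)/\gamma$. □

In particular, $\mathscr P1$ is solvable in polynomial time if $D\le2^{O(\sqrt{\log n})}$, however large the widths and assembly times are.

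**Corollary 2** *Fix the slopes. Consider the problem of deciding whether $\phi^*\le\Phi$ for a $\mathscr P1$ instance and an integer cycle time $\Phi$ given in unary. This problem is in NP and is solvable in quasi-polynomial time. Under ETH, it is neither in P nor NP-hard.*

***Proof*** A placement is a certificate. Every placement with $\phi\le\Phi$ has reach at most $\Phi/\gamma$. So one application of Theorem 3 with $R=\max\{2,\lceil\Phi/\gamma\rceil\}$ decides the problem. If the problem were NP-hard, 3-SAT would be solvable in quasi-polynomial time, contradicting ETH. Theorem 1 with $\Phi=W$ excludes polynomial time. □

***Remark 2*** Consider the slopes of Remark 1 for a fixed rational $v\ge2$, and instances as in Theorem 1. The question whether $\phi^*\le W$ is decided in time $n^{4\log_qn+O(1)}$. Under ETH, it cannot be decided in time $O(n^{\delta\log_qn})$, where $\delta>0$ is independent of $v$. In this sense, its complexity is $n^{\Theta(v\log n)}$. A faster worker makes the planning problem harder, because more walks can cross each point of the line.

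***Remark 3*** Corollary 2 is consistent with the strong NP-hardness of $\mathscr P1$. In the general problem, the slopes are part of the input, and objective values can be exponential even for small data. The corollary shows that, under ETH, every NP-hardness proof for one model must use varying slopes or superpolynomial thresholds.

## 6 Conclusion

We have studied material placement with short walks and fixed slopes. For one product model, the growth of delays allows only logarithmically many walks across each point. This leads to an exact algorithm that is quasi-polynomial in the walking time. The same property forces placements to respect the gaps in our reduction, which shows under ETH that the exponent has the optimal order. For two models, NP-hardness already occurs with unit widths and a reach below one. By Theorem 3, a single model is polynomially solvable whenever an optimal placement has bounded reach, so this hardness is caused by the model mix.

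These results concern complexity, and the dynamic program is not a practical replacement for branch and bound. For the speed ratio $v=13.6$ of Klampfl et al. (2006), the bound $\kappa(10)$ already exceeds the 28 jobs of the largest instances tested in Sedding (2024).

Two questions remain open. Theorem 2 uses assembly times of high precision, and we do not know whether it holds for unary data. We also do not know whether one model with equal widths can be solved in polynomial time.
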